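\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Sym{\mathbb{S}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\diag{\operatorname{diag}}
\def\tr{\operatorname{tr}}
\def\y{\mathbf y}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\w{\mathbf w}
\def\bg{\boldsymbol{\gamma}}
\def\bb{\boldsymbol{\beta}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Sharp Bounds for Bayesian Bootstrap Ensembles\\ with Gaussian Data and Nearly $n$ Variables per Replicate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ensemble EM algorithm of Wang, Liang and Ji reruns a variable selector under Bayesian bootstrap weights, in the hope that the runs will not all make the same mistake. We prove a sharp form of this principle. We assume that the observations are centered and jointly Gaussian, with any covariance and any number of variables. Each run uses at most $n/\mathrm{polylog}(n)$ variables, chosen independently of the data, and may be an arbitrary function of their weighted Gram matrix. Then the truncated probit of every selection frequency has asymptotic variance at most one. For a fixed set of variables, it is asymptotically no more dispersed than a standard normal. Up to a logarithmic factor and a small remainder, majority vote squares each error probability. If one run finds the true model with probability $\mu$, which may be polynomially small, then about $\mu^{-2}$ runs on the same data find it with high probability. The variance constant and both exponents are optimal. All three conclusions fail when a run uses $n$ variables, and for binary designs they fail at about $\sqrt{2n}$ variables. The positive results also hold for the ordinary bootstrap.
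\end{abstract}

\section{Introduction}

Take the linear regression model
\begin{equation}\label{eq:model}
\y=\X\bb+\mathbf e
\end{equation}
with $n$ observations, $p$ predictors and Gaussian noise. The aim is to estimate the binary vector $\bg^*$ that marks the nonzero entries of $\bb$. Under the continuous spike and slab prior of \citet{GM93}, a posterior mode can be sought quickly by an EM algorithm, with either $\bg$ \citep{RG14} or $\bb$ \citep{WLJ16} as the latent variable. Such a search may end at a poor local mode.

The remedy of \citet{WLJ16}, called BBEM, is an ensemble. Each replicate draws Bayesian bootstrap weights \citep{Rubin81} and a subset of $L$ variables, and runs the EM algorithm on the weighted data. The replicates then vote. Related procedures include bagging \citep{Breiman96}, the Bolasso \citep{Bach08} and the random Lasso \citep{WNRZ11}. \citet{WLJ16} prove consistency of a single EM run when $p=O(n^\alpha)$ with $\alpha<1$. Their evidence for the ensemble is empirical.

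The difficulty is that every replicate uses every observation. Suppose that a replicate has some outcome, such as selecting variable $j$, with probability $\mu$. Let $\phi$ be the probability of that outcome given the data, which is the frequency that a large ensemble reports. If $\phi$ is always $0$ or $1$, the replicates agree and the ensemble gains nothing. The value of the ensemble is thus governed by the spread of $\phi$ across data sets. It is hard to compute this spread for an algorithm that jumps between local modes.

We show that the algorithm does not need to be analyzed. Let the data be centered and jointly Gaussian, let the subset be independent of the data, and let $L\le n/\mathrm{polylog}(n)$. The following statements hold asymptotically for \emph{every} selector that is computed from the weighted Gram matrix.
\begin{enumerate}
\item The probit $\Phi^{-1}(\phi)$, truncated at a diverging level, has variance at most one. If the subset is fixed, it is a $1$-Lipschitz function of a standard normal variable, and so can be read as a conservative $z$-score (Theorem~\ref{thm:z}).
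\item A mistake that one replicate makes with probability $\mu$ wins the vote with probability $O(\mu^2\sqrt{\log(2/\mu)})$, plus a small remainder (Theorem~\ref{thm:vote}).
\item If one replicate finds $\bg^*$ with probability $\mu$, possibly polynomially small, then a growing ensemble of at least $\mu^{-2-\epsilon}$ replicates finds it with probability tending to one (Theorem~\ref{thm:modes}).
\end{enumerate}
All three are sharp, and all three fail for the Bayesian bootstrap when $L\ge n$. So when $p\ge n$, the subset step of BBEM is necessary for a guarantee of this kind, apart from any saving in time.

The closest guarantees for arbitrary selectors concern subsampling. For half-samples, \citet{MB10} and \citet{SS13} show that $\PP(\phi\ge t)\le\mu^2/(2t-1)$ for $t>1/2$. The latter paper reaches lower thresholds by assuming a shape constraint on the law of $\phi$. \citet{BDB16} treat smaller subsamples, and \citet{Rep26} bounds the reproducibility of subsample ensembles. These arguments use the omission of observations from each replicate, which the Bayesian bootstrap does not provide. A different property of ensembles, their stability under perturbations of the data, is studied by \citet{SBW24} and \citet{BS26}.

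In fixed dimension our conclusions are what the central limit theorem suggests. The bootstrap then acts like added Gaussian noise, as in \citet{ET98} and \citet{BY02}. For exactly Gaussian noise, the probit of a smoothed function is Lipschitz \citep{BL96}, and half-spaces are extremal \citep{Borell85}. This reasoning stops well before $L$ is close to $n$. For $L\gg n^{1/3}$ the Gram matrix is far from Gaussian in total variation \citep{BDER16}. For $L>\sqrt{2n}$ its bootstrap distribution is singular, because it lies in the span of $n$ matrices. High-dimensional bootstrap theorems such as those of \citet{CCK17} restrict the class of sets, whereas the basin of a local mode has no known regularity. Our main technical result is that, although the bootstrap distribution is singular, it gives each fixed Borel set nearly the same probability as a smooth distribution does.

Section~\ref{sec:alg} describes the ensemble. Section~\ref{sec:asym} states the main theorem, and Section~\ref{sec:bbem} treats voting and local modes. Section~\ref{sec:ex} gives examples that show sharpness, and Section~\ref{sec:disc} discusses what remains open. The main proofs are in the Appendix.

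\section{The Ensemble EM Algorithm}\label{sec:alg}

\subsection{The Base Algorithm}

The prior gives $\beta_j$ the variance $\sigma^2v_1$ if $\gamma_j=1$ and $\sigma^2v_0$ otherwise. Write $D_{\bg}=\diag(v_{\gamma_j})$. With observation weights $\w$, the E step of \citet{WLJ16} computes
\begin{equation}\label{eq:estep}
\mathbf V=\big(\X^T\diag(\w)\X+D_{\bg}^{-1}\big)^{-1},\qquad
\mathbf m=\mathbf V\X^T\diag(\w)\y .
\end{equation}
The M step updates $\gamma_j$ by thresholding $m_j^2+\sigma^2V_{jj}$. It also updates the prior inclusion probability, and it updates $\sigma^2$ using the expected weighted residual sum of squares.

When the algorithm is run on a subset $J$ of the variables, the data enter all these steps only through the weighted Gram matrix
\[
S_J(\w)=\Z_J^T\diag(\w)\Z_J,\qquad \Z_J=(\X_J,\y).
\]
We use no other property. A \emph{base selector} is any measurable map from $J$, $S_J(\w)$ and an independent random seed to $\{0,1\}^p$. The EM algorithm with any starting rule and stopping rule of this form is a base selector. So are the Lasso, stepwise search and best subset selection. Tuning parameters may be fixed in advance or chosen from $S_J(\w)$.

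\subsection{The Ensemble}

A \emph{replicate} draws $J$, $\w$ and a seed, and returns the output $\bg$ of the base selector. The ensemble consists of replicates $\bg_1,\dots,\bg_K$, which are independent given the data. We scale the weights to sum to $n$; a different scaling can be absorbed into the base selector. For a nonrandom set of models $\mathcal E\subset\{0,1\}^p$, put
\[
\phi=\PP(\bg\in\mathcal E\mid\X,\y),\qquad \mu=\EE\phi .
\]
The choice $\mathcal E=\{\bg:\gamma_j=1\}$ gives the selection frequency of variable $j$. The choice $\mathcal E=\{\bg^*\}$ gives the chance of reaching the true model.

\section{Asymptotic Law of the Selection Frequency}\label{sec:asym}

We work with a triangular array, in which the dimension, the distribution, the base selector and $\mathcal E$ may all change with $n$. Let $A$ be a sufficiently large absolute constant, fixed in the Appendix. The conditions are as follows.
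\begin{itemize}
\item[(A1)] The rows of $(\X,\y)$ are independent copies of a centered Gaussian vector.
\item[(A2)] The weights are independent of the data. They are those of the Bayesian bootstrap, $\w/n\sim\mathsf{Dir}(1,\dots,1)$, or the multinomial counts of the ordinary bootstrap, or, for even $n$, twice the indicator of a random half-sample.
\item[(A3)] The subset $J$ is independent of the data and the weights, and $|J|\le L$.
\item[(A4)] $(L+1)\,\ell^{A}\le n$ for a sequence $\ell=\ell_n\ge\log n$.
\end{itemize}

Condition (A1) allows any covariance matrix, and involves neither sparsity nor signal strength. Condition (A3) allows all the variables, a uniformly random subset, or a subset weighted by marginal correlations from an independent pilot sample. In the last case we condition on the pilot sample. In (A4), $\ell$ determines how small a probability the results can resolve. If $L=O(n^\alpha)$ with $\alpha<1$, then $\ell$ can be a positive power of $n$. In particular, for Gaussian data and fixed tuning parameters, BBEM with $L=p$ is covered throughout the range $p=O(n^\alpha)$ of \citet{WLJ16}.

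Let $\Lambda(x)$ be $\Phi^{-1}(x)$ truncated to $[-\sqrt\ell,\sqrt\ell]$, where $\Phi$ is the standard normal distribution function. Throughout, $N$ is a standard normal variable.

\begin{thm}\label{thm:z}
Assume (A1)--(A4).
\begin{itemize}
\item[(a)] $\limsup_n\Var\Lambda(\phi)\le1$.
\item[(b)] If $J$ is nonrandom, there are nondecreasing $1$-Lipschitz functions $\tau_n$ and couplings of the data with $N$ such that $\Lambda(\phi)-\tau_n(N)\to0$ in $L^2$.
\end{itemize}
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

Since the array is arbitrary, the conclusions are uniform over covariance matrices and base selectors. They give a selection frequency a frequentist meaning.

\begin{cor}\label{cor:z}
Assume (A1)--(A4) with $J$ nonrandom.
\begin{itemize}
\item[(a)] If $\phi'$ is the frequency in an independent repetition of the study, then for each $x>0$,
\[
\limsup_n\PP\big(|\Lambda(\phi)-\Lambda(\phi')|>\sqrt2\,x\big)\le2\Phi(-x).
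\]
\item[(b)] If $\PP(\phi>1/2)\le1/2$ for all $n$, then $\limsup_n\PP(1-\phi\le\alpha)\le\alpha$ for each $\alpha\in(0,1/2)$.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) follows from $|\tau_n(N)-\tau_n(N')|\le|N-N'|$. For (b), if $\tau_n(0)\ge2c>0$ along a subsequence, then $\PP(\tau_n(N)\ge c)\ge\Phi(c)>1/2$ there, which contradicts the hypothesis for large $n$. Hence $\tau_n(N)\le\max(N,0)+o(1)$, and (b) follows.
\end{proof}

Thus $1-\phi$ is an asymptotically valid $p$-value for the hypothesis that the outcome wins the vote in at most half of all repetitions of the study. This is a hypothesis about the selector. It differs from $\beta_j=0$ if the selector is biased.

\section{Consequences for the BBEM Algorithm}\label{sec:bbem}

\subsection{Majority Vote}

Let $\hat{\bg}$ be the coordinatewise majority of $\bg_1,\dots,\bg_K$, with ties broken in any way. Let $\mu_j=\PP(\gamma_j\ne\gamma_j^*)$ be the probability that one replicate is wrong about variable $j$.

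\begin{thm}\label{thm:vote}
Assume (A1)--(A4) and $K\ge\ell^3$. There is an absolute constant $C$ such that, for all large $n$ and all $j$,
\[
\PP(\hat\gamma_j\ne\gamma_j^*)\le C\Big(\mu_j^2\sqrt{\log(2/\mu_j)}+e^{-\ell}\Big).
\]
Hence $\PP(\hat{\bg}=\bg^*)\to1$ if $\sum_j\mu_j^2\sqrt{\log(2/\mu_j)}\to0$ and $pe^{-\ell}\to0$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

The bound treats false positives and false negatives alike. It holds at the threshold $1/2$ used by BBEM, where the bound $\mu^2/(2t-1)$ is infinite. For example, suppose that $p\to\infty$, $pe^{-\ell}\to0$ and every $\mu_j$ equals $(p\log p)^{-1/2}$. A replicate then makes $\sqrt{p/\log p}$ mistakes on average, but with probability tending to one the vote makes none.

\subsection{Local Modes}

The next result applies even if almost every run ends at a wrong mode.

\begin{thm}\label{thm:modes}
Assume (A1)--(A4), and let $\mu=\PP(\bg=\bg^*)\ge e^{-\ell/3}$. If $K\to\infty$ and $K\ge\mu^{-2-\epsilon}$ for a fixed $\epsilon>0$, then
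\[
\PP\big(\bg^*\in\{\bg_1,\dots,\bg_K\}\big)\to1 .
\]
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

Suppose that $\bg^*$ uniquely maximizes a full-data criterion, such as the posterior probability, with probability tending to one. The best of the $K$ models under that criterion is then selection consistent. Taking $\ell=\log^2n$, we see that if one run succeeds with probability $n^{-B}$ for a fixed $B>0$, then $n^{2B+\epsilon}$ runs suffice. Restarting on unweighted data has no such general guarantee, since the success probability may come entirely from a few favorable data sets.

\section{Examples}\label{sec:ex}

\subsection{A single correlation}

Let $p=1$, and let $x$ and $y$ be independent standard normals. Fix $z$, and select the variable when $n^{-1/2}\sum_iw_ix_iy_i>-\sqrt2z$. By the central limit theorem and its bootstrap version \citep{MN92},
\[
\phi\to\Phi(N+\sqrt2z)\ \text{ in distribution},\qquad \mu\to\Phi(z).
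\]
So Theorem~\ref{thm:z} is attained. The vote selects the variable with limiting probability $\Phi(\sqrt2z)$, which has the order $\Phi(z)^2\sqrt{\log(1/\Phi(z))}$ as $z\to-\infty$. This matches Theorem~\ref{thm:vote}.

Now exchange the two outputs, so that the rare outcome is the true model. The limiting chance of seeing it in $K$ replicates is at most $\EE\min\{1,K\Phi(N+\sqrt2z)\}$. If $K\le\Phi(z)^{-2+\epsilon}$, this tends to zero as $z\to-\infty$. Letting $z$ diverge slowly with $n$ shows that the exponent in Theorem~\ref{thm:modes} cannot be lowered.

\subsection{A large-$p$ small-$n$ example}

\begin{prop}\label{prop:large}
Assume (A1) with a nonsingular covariance matrix. Use Bayesian bootstrap weights and a fixed subset of $L\ge n$ variables. For each $\mu\in(0,1)$ there is a base selector with a selection frequency $\phi$ such that $\PP(\phi=1)=\mu$ and $\PP(\phi=0)=1-\mu$.
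\end{prop}

\begin{proof}
The weights are positive, so the range of $S_J(\w)$ is the row space of $\Z_J$, whatever $\w$ is. Since $n<L+1$, the squared length of the projection of the first coordinate vector on this space is a nonconstant rational function of $\Z_J$. Its law therefore has no atoms. Select a given variable when this length exceeds its $1-\mu$ quantile.
\end{proof}

For such a selector $\Var\Lambda(\phi)\to\infty$, and neither voting nor further replicates change anything. Natural procedures can ignore the weights in the same way. If $L\ge n$ and $v_0,v_1$ grow in proportion, the mean $\mathbf m$ in \eqref{eq:estep} tends to a minimum norm interpolant, which does not depend on $\w$.

\subsection{A binary design}

Condition (A1) cannot be replaced by a condition on moments or tails.

\begin{prop}\label{prop:binary}
Let $\X$ have independent uniform $\pm1$ entries. Use Bayesian bootstrap weights and a fixed subset of $L$ variables, with $L(L-1)/2\ge n$. For each $\mu_0\in(0,1)$ there is a base selector with a selection frequency $\phi\in\{0,1\}$ such that $|\EE\phi-\mu_0|\le(3/4)^n$.
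\end{prop}

\begin{proof}
Let $x_i$ be the rows of $\X_J$. Almost surely the weights are linearly independent over the rationals. A rational linear functional then vanishes on $\sum_iw_ix_ix_i^T$ exactly when it vanishes on every $x_ix_i^T$. So $S_J(\w)$ determines the span of the $x_ix_i^T$.

This span has dimension at most $n$, while the matrices $xx^T$ with $x\in\{\pm1\}^L$ span a space of dimension $1+L(L-1)/2$. A nonzero multilinear polynomial of degree at most two vanishes on at most three quarters of the cube. Hence each possible span has probability at most $(3/4)^n$. Select a given variable when the span belongs to a suitable list.
\end{proof}

\section{Further Discussion}\label{sec:disc}

For Gaussian data and up to $n/\mathrm{polylog}(n)$ variables per replicate, no selector based on the Gram matrix has a more variable probit frequency, asymptotically, than a test of one correlation. This explains why a bootstrap ensemble can repair an erratic search. It does not say that a particular base selector is accurate: the probabilities $\mu$ and $\mu_j$ are inputs to our results.

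The results are asymptotic, and we have not optimized $A$. Two practical choices of \citet{WLJ16} are not covered. One is $L=n/2$, which lies between (A4) and Proposition~\ref{prop:large}. We expect a weaker guarantee there, with a constant depending on $L/n$. The other is the use of the same sample to compute the subset probabilities or to tune $v_0$, which lets information reach a replicate without passing through the weights. It is also open whether Gaussianity can be relaxed to a smoothness condition on the density.

\appendix
\section{Appendix: Proofs of Theorems \ref{thm:z}, \ref{thm:vote} and \ref{thm:modes}}

\subsection{Notation and standard facts}

We take $n$ large and set $\delta=\ell^{-(A-1)/6}$. By (A4),
\begin{equation}\label{eq:delta}
d\ell\le\delta^6n\qquad\text{for }d\le L+1 .
\end{equation}
We write $a\lesssim b$ if $a\le\ell^Bb$ for an absolute constant $B$ that does not depend on $A$. Only finitely many such constants occur. We fix $A$ so large that each quantity below that is $\lesssim\delta$ is at most $\ell^{-11}$, and each that is $\lesssim\delta^2$ is at most $\delta$. A random variable $r$ is \emph{negligible} if $\EE|r|\lesssim e^{-10\ell}$, and an event is negligible if its indicator is. The letters $c$ and $C$ without indices denote positive absolute constants.

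Let $\Sym$ be the space of symmetric $d\times d$ matrices. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Frobenius norm of a matrix or a tuple of matrices. Lipschitz constants refer to $|\cdot|$. Put $\omega(x)=\min(x,1-x)$ and $\mathcal I=\Phi'\circ\Phi^{-1}$. The function $\mathcal I$ is concave, and $\mathcal I\ge c\,\omega$. We use four facts.

\begin{itemize}
\item[(F1)] Let $\nu\propto e^{-V}$ be a probability measure on a convex subset of a Euclidean space, with $V(y)-|y|^2/(2s^2)$ convex. The $t$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+t/s)$ \citep{BL96}. Hence a $b$-Lipschitz function $u$ has the law of $\tau(N)$, where $\tau$ is nondecreasing and $sb$-Lipschitz. If $0\le g\le1$ has mean $h$, it follows that
\begin{equation}\label{eq:cov}
|\Cov_\nu(g,u)|\le sb\,\mathcal I(h).
\end{equation}
Indeed, by rearrangement $\Cov_\nu(g,u)\le\Cov(1\{N>-\Phi^{-1}(h)\},\tau(N))$. The right side does not decrease when $\tau(N)$ is replaced by $sbN$, because $sbx-\tau(x)$ is nondecreasing. The same argument applies to $-u$.

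\item[(F2)] On a convex set, the functions $h$ for which $\Phi^{-1}\circ h$ is $b$-Lipschitz form a convex class. The condition is $|\nabla h|\le b\,\mathcal I(h)$, and $\mathcal I$ is concave.

\item[(F3)] A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun's theorem). A function on an open convex set whose gradient is $b$-Lipschitz extends to the whole space with a $Cb$-Lipschitz gradient, where $C$ does not depend on the dimension \citep{Wells73,ALM18}.

\item[(F4)] A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2b^2)}$. For a function of a uniformly random $n\times d$ matrix with orthonormal columns, $d<n$, the bound is $2e^{-cnt^2/b^2}$ \citep{Meckes19}.
\end{itemize}

\subsection{A fixed subset of variables}

\begin{prop}\label{prop:core}
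Let $\xi$ be an $n\times d$ standard Gaussian matrix with $d\le L+1$, and let $\w$ be as in (A2). For a measurable $g:\Sym\to[0,1]$, put
\[
Y_0=\xi^T\xi/n-I,\qquad \phi=\EE_{\w}\,g\big(\xi^T\diag(\w)\xi/n-I\big),\qquad \bar\phi=\EE[\phi\mid Y_0].
\]
Under (A4), the following hold uniformly in $g$.
\begin{itemize}
\item[(a)] $\Var(\phi\mid Y_0)\le\ell^{-10}\omega(\bar\phi)^2+r$, where $r\ge0$ is negligible.
\item[(b)] The event $\{|\phi-\bar\phi|>1/\ell\}$ is negligible.
\item[(c)] There is a $(1+\delta)\sqrt{n/2}$-Lipschitz function $\zeta$ on $\Sym$ such that $\bar\phi-\Phi(\zeta(Y_0))$ is negligible.
\end{itemize}
\end{prop}

The plan is to show that replicates are nearly independent given $Y_0$, as far as any fixed $g$ can tell. Their joint density is not explicit. We therefore apply a random linear map to each row, in the spirit of parameter expansion \citep{LW99}. Given the transformed rows the density is explicit, and we control it with noncommutative power series, a device used for changes of variables by \citet{GS14}.

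\begin{proof}
Truncating $g$ changes $\phi$ and $\bar\phi$ by at most $e^{-10\ell}$, so we may assume $e^{-10\ell}\le g\le1-e^{-10\ell}$. We first prove five results.

\medskip\noindent\textbf{(R1) The weights.}
Let $\w^1,\dots,\w^q$ be independent weight vectors, where $1\le q\le\lceil200\ell^3\rceil$. Put $a^0=(1,\dots,1)$ and $a^j=\w^j-a^0$. Write $\langle\cdot\rangle$ for an average over the rows $i=1,\dots,n$. Call the weights \emph{regular} if
\[
\max_{i,j}|a^j_i|\le\ell^2,\qquad \big|\langle a^ja^k\rangle-1\{j=k\}\big|\le\delta^2\quad(0\le j,k\le q).
\]
Irregularity is negligible. Indeed, $\langle a^0a^j\rangle=0$ for $j\ge1$. Dirichlet weights are normalized independent exponentials. Multinomial weights are independent Poisson variables conditioned on an event of probability at least $c/\sqrt n$. In both cases the variables have mean and variance one, and their maximum exceeds $\ell^2/2$ with probability at most $Cne^{-c\ell^2}$. Hoeffding's inequality for the truncated variables then controls $\langle a^ja^j\rangle$, with failure probability at most $C\sqrt n\exp(-cn\delta^4/\ell^8)$. For half-samples $\langle a^ja^j\rangle=1$. For distinct $j,k\ge1$, we may permute $a^k$ at random. The bounded differences inequality for permutations gives the same failure probability for $\langle a^ja^k\rangle$. Finally $n\delta^4\ge\delta^{-2}$ by \eqref{eq:delta}.

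In (R2)--(R5) we fix regular weights. With $\xi_i$ the $i$th row of $\xi$, written as a column, define
\[
Y_j=\langle a^j_i(\xi_i\xi_i^T-I)\rangle\quad(0\le j\le q),\qquad g_j=g(Y_0+Y_j)\quad(1\le j\le q).
\]
Thus $g_j$ is the value of $g$ on the $j$th replicate.

\medskip\noindent\textbf{(R2) An auxiliary transformation.}
Let $M=(M_0,\dots,M_q)\in\Sym^{q+1}$ be independent of $\xi$, with density proportional to $\exp(-n\delta^2|M|^2)$. Define
\[
B_i=\sum_ja_i^jM_j,\qquad \eta_i=(I+B_i)^{-1}\xi_i,
\]
\[
c_{jkm}=\langle a^ja^ka^m\rangle,\qquad G_{jkm}=\langle a^j_ia^k_ia^m_i(\eta_i\eta_i^T-I)\rangle .
\]
These arrays are symmetric in their indices. We abbreviate $G_j=G_{j00}$, $G_{jk}=G_{jk0}$ and $c_{jk}=c_{jk0}$. Substituting $\xi_i=(I+B_i)\eta_i$ gives
\begin{equation}\label{eq:Y}
Y_j=G_j+2M_j+Q_j(M,G),
\end{equation}
where
\[
Q_j=\sum_k\big[2(c_{jk}-1\{j=k\})M_k+M_kG_{jk}+G_{jk}M_k\big]+\sum_{k,m}M_k(c_{jkm}I+G_{jkm})M_m .
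\]

By \eqref{eq:delta} and the usual net bounds for Gaussian matrices and sample covariances \citep[Chapter 4]{Versh18}, outside a negligible event we have $\max_j\|M_j\|\le C\delta^2$ and
\[
\|\langle b_i(\xi_i\xi_i^T-I)\rangle\|\le C\delta^3\max_i|b_i|
\]
for each of the vectors $b=a^ja^ka^m$. Let
\[
\mathcal G=\{(\xi,M):\|\xi\|\le2\sqrt n,\ \max_j\|M_j\|\le C\delta^2\}.
\]
In matrix form, $\xi=\eta+\sum_j\diag(a^j)\eta M_j$. On $\mathcal G$, the second term is a linear map of $\eta$ whose norm is $\lesssim\delta^2$ for both $\|\cdot\|$ and $|\cdot|$. Hence $\|\eta-\xi\|\lesssim\delta^2\sqrt n$. Moreover, differences between two points of $\mathcal G$ satisfy $|\Delta\eta|\lesssim|\Delta\xi|+\sqrt n|\Delta M|$, and so
\begin{equation}\label{eq:lip}
|\Delta(Y,G)|\lesssim n^{-1/2}|\Delta\xi|+|\Delta M| .
\end{equation}
We can therefore choose $R$ with $\delta^2\le R\lesssim\delta^2$ so that the event
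\[
E_0=\big\{(\xi,M)\in\mathcal G,\ \text{all }M_j,\,Y_j,\,G_{jkm}\text{ have operator norm at most }R/4\big\}
\]
has negligible complement.

\medskip\noindent\textbf{(R3) The conditional density.}
Let $\mathcal D$ be the open convex set of pairs $(Y,G)$ whose component matrices all have operator norm less than $R$. Let
\[
E=\{(Y,G)\in\mathcal D,\ \max_j\|M_j\|\le4R\}\supset E_0 .
\]
We claim that, given $G$ and $E$, the density of $Y=(Y_0,\dots,Y_q)$ on its product of balls is proportional to
\begin{equation}\label{eq:density}
\exp\{-n|Y|^2/4-n\Psi(Y,G)\},\qquad\text{where }\|\nabla^2\Psi\|\lesssim\delta^2\text{ on }\mathcal D .
\end{equation}
The Hessian is taken jointly in $(Y,G)$.

The joint density of $(\eta,M)$ is proportional to
\[
e^{-n\delta^2|M|^2}\prod_i|\det(I+B_i)|\,e^{-|(I+B_i)\eta_i|^2/2}.
\]
So $M$ given $\eta$ has density proportional to $e^{-nF}$, where
\[
F=\delta^2|M|^2+\tfrac12\tr Y_0-\langle\log|\det(I+B_i)|\rangle .
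\]
By \eqref{eq:Y}, this depends on $\eta$ only through $G$. On $E$ we have $\|B_i\|\lesssim R$, and we may expand the logarithm. The terms $\langle\tr B_i\rangle$ cancel. Up to a function of $G$,
\begin{equation}\label{eq:F}
\begin{split}
F={}&\frac14\sum_k|G_k+2M_k|^2+\delta^2|M|^2+\sum_{k,m}(c_{km}-1\{k=m\})\tr(M_kM_m)\\
&+\frac12\sum_{k,m}\tr(M_kG_{km}M_m)+\sum_{s\ge3}\frac{(-1)^s}{s}\langle\tr B_i^s\rangle .
\end{split}
\end{equation}

\emph{Solving for $M$.} Consider power series in noncommuting symbols $Y_j$ and $G_{jkm}$. For $f=\sum_{\mathsf u}f_{\mathsf u}\mathsf u$, where $\mathsf u$ runs over words, put $\|f\|_*=\sum_{\mathsf u}|f_{\mathsf u}|(2R)^{\deg\mathsf u}$. The series of finite norm form a Banach algebra. On the ball $\max_j\|M_j\|_*\le4R$, each $Q_j$ has norm $\lesssim R^2$ and Lipschitz constant $\lesssim R$. Hence the map $M_j\mapsto(Y_j-G_j-Q_j)/2$ is a contraction of this ball. Its fixed point is
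\begin{equation}\label{eq:inverse}
M_j=\tfrac12(Y_j-G_j)+P_j(Y,G),\qquad\|P_j\|_*\lesssim R^2 .
\end{equation}
The same iteration is a contraction on symmetric matrices in the operator norm. Thus, for $(Y,G)\in\mathcal D$, the value of \eqref{eq:inverse} is the unique solution of \eqref{eq:Y} with $\max_j\|M_j\|\le4R$. It lies in the interior of that ball and is smooth in $Y$, so we may change variables from $M$ to $Y$.

Insert \eqref{eq:inverse} in \eqref{eq:F}, and use $G_k+2M_k=Y_k+2P_k$ and $\delta^2\le R$. This gives $F=|Y|^2/4+\tr f(Y,G)$ with $\|f\|_*\lesssim R^3$. The density therefore has the form \eqref{eq:density}, with
\[
\Psi=\tr f-n^{-1}\log\det(\mathrm{Id}+2\,\partial_YP).
\]

\emph{The first term of $\Psi$.} On $\mathcal D$, the second derivative of the trace of a word of degree $s$, in a direction $H$, is at most $s^2R^{s-2}|H|^2$ in absolute value. Indeed, each of its terms has two factors from $H$, which we bound in the Frobenius norm, and $s-2$ factors of operator norm at most $R$. Since $s^22^{-s}$ is bounded,
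\[
\|\nabla^2\tr f\|\le C\|f\|_*/R^2\lesssim R .
\]

\emph{The second term of $\Psi$.} Each block of $\partial_YP$ is a linear combination of maps $H\mapsto\mathsf uH\mathsf v$, where $\mathsf u,\mathsf v$ are words. Give such a map the weight $(3R/2)^{\deg\mathsf u+\deg\mathsf v}$. Since $s(3/4)^s$ is bounded, the weighted sum of the absolute coefficients, over all blocks, is $\lesssim R^2/R=R$. This sum is submultiplicative under composition, so the series for $\log(\mathrm{Id}+2\partial_YP)$ also has weighted sum $\lesssim R$.

The trace of $H\mapsto\mathsf uH\mathsf v$, composed with the projection on $\Sym$, is
\[
\tfrac12\big(\tr\mathsf u\,\tr\mathsf v+\tr(\mathsf u\mathsf v^T)\big).
\]
The log determinant is thus a combination of such expressions, with weighted sum $\lesssim R$. We have $|\tr\mathsf u|\le dR^{\deg\mathsf u}$, and the first derivative of $\tr\mathsf u$ is at most $\sqrt d\,(\deg\mathsf u)R^{\deg\mathsf u-1}|H|$. So an expression of total degree $s$ has second derivative at most $ds^2R^{s-2}|H|^2$. Summing, the Hessian of the log determinant has norm $\lesssim dR/R^2$. By \eqref{eq:delta}, $d/(nR)\le\delta^4$. This proves \eqref{eq:density}.

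\medskip\noindent\textbf{(R4) One replicate given the others.}
Use (F3) to extend $\Psi$ to the whole space, with a gradient whose Lipschitz constant is $\kappa_0\lesssim\delta^2$. Fix $j\ge1$, and let $\Theta$ consist of $G$ and all $Y_k$ with $k\ne0,j$. For any values $(y_0,\vartheta)$ of $(Y_0,\Theta)$, let $\nu\propto e^{-V}$ be the probability measure on $\Sym$ with
\[
V(y)=n|y|^2/4+n\Psi,
\]
where $y$ takes the place of $Y_j$. Put $h(y_0,\vartheta)=\int g(y_0+y)\,d\nu(y)$. The measure $\nu$ satisfies (F1) with $s^{-2}=n/2-n\kappa_0$.

The derivative of $h$ in $\vartheta$, in a unit direction, is the covariance of $g$ with an $n\kappa_0$-Lipschitz function of $y$. To differentiate in $y_0$, first take $y_0+y$ as the variable of integration. The derivative is then the covariance of $g$ with an $(n/2+2n\kappa_0)$-Lipschitz function. By \eqref{eq:cov},
\begin{equation}\label{eq:grad}
|\nabla_{y_0}\Phi^{-1}(h)|\le(1+C\kappa_0)\sqrt{n/2},\qquad|\nabla_\vartheta\Phi^{-1}(h)|\lesssim\delta^2\sqrt n .
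\end{equation}

Let $p_j=\EE[g_j\mid Y_0,\Theta]$. We show that
\begin{equation}\label{eq:ph}
p_j-h(Y_0,\Theta)\ \text{ is negligible.}
\end{equation}
The variable $\pi=\PP(E_0^c\mid Y_0,\Theta)$ is negligible, so it suffices to consider $\pi\le1/2$. Conditioning further on $E$ changes $p_j$ by at most $\pi$. By (R3), it makes the law of $Y_j$ equal to $\nu$ conditioned on $\|y\|<R$. This law gives probability at least $1/2$ to $\|y\|\le R/4$.

Write $\nu(\|y\|\le R/4)=\Phi(a)$ and $t=R/(2s)$. Then $t^2\ge cn\delta^4\ge c\ell/\delta^2$. By (F1),
\[
2\Phi(a)\ge\nu(\|y\|<R)\ge\Phi(a+t).
\]
The ratio $\Phi(a)/\Phi(a+t)$ increases with $a$ and is below $1/2$ at $a=-1$. So $a\ge-1$, and $\nu(\|y\|\ge R)\le\Phi(1-t)\le e^{-10\ell}$. This proves \eqref{eq:ph}.

\medskip\noindent\textbf{(R5) Removing the conditioning.}
Use (F3) to extend $\Theta$ from $\mathcal G$ to a map $\tilde\Theta(\xi,M)$ that satisfies \eqref{eq:lip} everywhere. By the polar decomposition, $\xi=\sqrt n\,U(I+Y_0)^{1/2}$, where $U$ is a uniformly random matrix with orthonormal columns, independent of $(Y_0,M)$. For $\|y_0\|\le\delta$, define
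\[
u(y_0,U,M)=\Phi^{-1}\Big(h\big(y_0,\tilde\Theta(\sqrt n\,U(I+y_0)^{1/2},M)\big)\Big).
\]
The event $\|Y_0\|>\delta$ is negligible. Off that event, $p_j-\Phi(u(Y_0,U,M))$ is negligible by \eqref{eq:ph}.

The map $y_0\mapsto(I+y_0)^{1/2}$ is $1$-Lipschitz on this ball. By \eqref{eq:lip} and \eqref{eq:grad}, the function $u$ is $(1+\delta)\sqrt{n/2}$-Lipschitz in $y_0$, and its Lipschitz constants in $U$ and $M$ are $\lesssim\delta^2\sqrt n$. The orthonormal coordinates of $M$ have variance $1/(2n\delta^2)$. Apply (F4) to $U$ and then to $M$. Outside a negligible event, $|u-\bar u|\lesssim\delta$, where $\bar u=\EE[u\mid Y_0]$.

Since $g\ge e^{-10\ell}$, we have $u\ge-\sqrt{20\ell}$, and $\log\Phi$ is $C\sqrt\ell$-Lipschitz on that range. Hence
\[
|p_j-\Phi(\bar u)|\le\varepsilon\,\Phi(\bar u)+r,
\]
with $\varepsilon\lesssim\delta$ and $r$ negligible. Taking expectations given $Y_0$ yields the same kind of bound for $\bar g_j=\EE[g_j\mid Y_0]$. Together, the two bounds give
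\begin{equation}\label{eq:key}
|p_j-\bar g_j|\le\ell^{-10}\,\bar g_j+r_j,\qquad r_j\ge0\text{ negligible.}
\end{equation}
Note that $\bar g_j$ is a function of $(Y_0,\w^j)$ alone, and that its average over $\w^j$ is $\bar\phi$.

\medskip
We now prove the three assertions. By (R1), irregular weights contribute only negligible terms.

\emph{Part (a).} Take $q=2$. Given the weights, $g_1$ is a function of the variables on which $p_2$ conditions. So by \eqref{eq:key},
\[
\Var(\phi\mid Y_0)=\EE_{\w^1,\w^2}\,\EE\big[g_1(p_2-\bar g_2)\mid Y_0\big]\le\ell^{-10}\bar\phi^{\,2}+r .
\]
Applying this to $1-g$ as well proves (a).

\emph{Part (b).} Take $q=\lceil200\ell^3\rceil$, and let $\tilde g_j$ be the expectation of $g_j$ given $Y_0,\dots,Y_{j-1}$ and all the weights. Each of the three differences
\[
\frac1q\sum_jg_j-\phi,\qquad\frac1q\sum_j(g_j-\tilde g_j),\qquad\frac1q\sum_j\bar g_j-\bar\phi
\]
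exceeds $1/(5\ell)$ in absolute value with probability at most $2e^{-16\ell}$. For the first and third, use Hoeffding's inequality given $\xi$. For the second, use its martingale version. By \eqref{eq:key} and the tower property, $|\tilde g_j-\bar g_j|$ is at most $\ell^{-10}$ plus a negligible variable. By Markov's inequality, $|\phi-\bar\phi|\le4/(5\ell)$ outside a negligible event.

\emph{Part (c).} Let $\mathcal L$ be the class of functions from $\{\|y_0\|\le\delta\}$ to $[e^{-10\ell},1-e^{-10\ell}]$ whose probit is $(1+\delta)\sqrt{n/2}$-Lipschitz. It is compact in the uniform norm, and it is convex by (F2). Take $q=1$. For regular weights, (R5) shows that $y_0\mapsto\EE_{U,M}\Phi(u(y_0,U,M))$ belongs to $\mathcal L$ and differs negligibly from $\bar g_1$. The $L^1$ distance to $\mathcal L$ is a convex functional. Averaging over $\w^1$, we conclude that $\bar\phi$ differs negligibly from a member of $\mathcal L$. Extend its probit to $\Sym$ by (F3).
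\end{proof}

\subsection{Random subsets}

By (A1), we can write $(\X,\y)=\Xi\,\Omega^{1/2}$, where $\Xi$ is a standard Gaussian matrix and $\Omega$ is the covariance matrix. For each $J$, a QR decomposition shows that $\Z_J$ is $\xi_J=\Xi\,O_J$ times a nonrandom square matrix, where $O_J$ has $|J|+1$ orthonormal columns. After averaging over the seed,
\[
\phi=\sum_J\pi_J\phi_J,
\]
where $\pi_J$ is the probability of $J$, and $\phi_J$ has the form in Proposition~\ref{prop:core}. Denote the objects there by $Y_J$, $\bar\phi_J$ and $\zeta_J$, and put $\bar\phi=\sum_J\pi_J\bar\phi_J$. We use two approximations of $\bar\phi$.

\emph{The first approximation.} Project $\xi_J$ on the convex set $\{\|\xi\|\le(1+\delta)\sqrt n\}$ before forming $Y_J$, and call the result $Y_J^\circ$. It equals $Y_J$ outside a negligible event. It is an even function of $\Xi$ with Lipschitz constant $2(1+\delta)/\sqrt n$. Put $\phi^\circ=\sum_J\pi_J\Phi(\zeta_J(Y_J^\circ))$. By (F2), $\Phi^{-1}(\phi^\circ)$ is even and $\sqrt2(1+\delta)^2$-Lipschitz. An even function has no Hermite component of degree one, so its variance is at most half its mean squared gradient. Hence
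\begin{equation}\label{eq:var}
\Var\Phi^{-1}(\phi^\circ)\le(1+\delta)^4 .
\end{equation}

\emph{The second approximation.} On the negligible event $\|Y_J\|>\delta$, replace $Y_J$ by a fresh draw conditioned on $\|Y_J\|\le\delta$. Call the result $Y_J^*$. With $d=|J|+1$, its density on this ball is proportional to
\[
\det(I+y)^{(n-d-1)/2}\,e^{-n\tr y/2},
\]
so (F1) holds with $s^{-2}=(n-d-1)/(2(1+\delta)^2)$. Thus $\zeta_J(Y_J^*)$ has the law of $\tau_J(N)$, where $\tau_J$ is nondecreasing and $\kappa$-Lipschitz with $\kappa=1+1/\ell$. Put $\phi^*=\sum_J\pi_J\Phi(\zeta_J(Y_J^*))$.

Among sums with given marginal laws, the comonotone sum is the largest in the convex order. Here that sum is $\sum_J\pi_J\Phi(\tau_J(N))$, whose probit is nondecreasing and $\kappa$-Lipschitz by (F2). Define
\[
H_z(x)=\Phi\big(\kappa x+z\sqrt{1+\kappa^2}\big),\qquad\text{so that }\EE H_z(N)=\Phi(z).
\]
The function $H_z$ crosses $\sum_J\pi_J\Phi(\tau_J)$ at most once, and from below. By the single crossing criterion, for every continuous convex $\psi$,
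\begin{equation}\label{eq:cx}
\EE\psi(\phi^*)\le\EE\psi(H_z(N))\qquad\text{if }\Phi(z)=\EE\phi^* .
\end{equation}
See \citet{MS02} for these two properties of the convex order. If $\psi$ is also nondecreasing we may increase $z$ in \eqref{eq:cx}, and if it is nonincreasing we may decrease $z$.

\emph{The errors.} By Proposition~\ref{prop:core}(c), both $\bar\phi-\phi^\circ$ and $\bar\phi-\phi^*$ are negligible. By part (b) and convexity, so is $(|\phi-\bar\phi|-1/\ell)_+$. Therefore
\begin{equation}\label{eq:add}
|\EE\phi^*-\mu|\le e^{-2\ell},\qquad\PP(|\phi-\phi^*|>2/\ell)\le e^{-2\ell}.
\end{equation}
By rotation invariance, $\xi_J$ has the same law given $\Xi^T\Xi$ as given $Y_J$. Part (a) and the concavity of $\omega$ then give
\[
\EE\big[|\phi-\bar\phi|\mid\Xi^T\Xi\big]\le\ell^{-5}\omega(\bar\phi)+r,\qquad\EE r\lesssim e^{-5\ell}.
\]
By Markov's inequality, with probability at least $1-2\ell^{-3}$,
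\begin{equation}\label{eq:mult}
|\phi-\bar\phi|\le\ell^{-2}\omega(\bar\phi)+e^{-2\ell},\qquad|\phi^\circ-\bar\phi|+|\phi^*-\bar\phi|\le e^{-2\ell}.
\end{equation}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:z}]
We have $|\Lambda'(x)|\le C/\max\{\omega(x),e^{-\ell}\}$ almost everywhere. On the event \eqref{eq:mult}, the values $\Lambda(\phi)$, $\Lambda(\phi^\circ)$ and $\Lambda(\phi^*)$ are therefore within $C\ell^{-2}$ of each other. Off that event they are within $2\sqrt\ell$. So their differences tend to zero in $L^2$.

Truncation does not increase a variance, so \eqref{eq:var} gives (a). If $J$ is nonrandom, we can write $\Lambda(\phi^*)=\tau(N)$ with $\tau$ nondecreasing and $\kappa$-Lipschitz. The function $\tau_n(x)=\tau(x/\kappa)$ is $1$-Lipschitz, and $|\tau_n(N)-\tau(N)|\le|N|/\ell$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
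Take $\mathcal E=\{\bg:\gamma_j\ne\gamma_j^*\}$. By Hoeffding's inequality and \eqref{eq:add},
\[
\PP(\hat\gamma_j\ne\gamma_j^*)\le\PP(\phi^*\ge1/2-3/\ell)+2e^{-2\ell}.
\]
We may assume $\mu_j+e^{-\ell}=\Phi(z)$ with $z\le-2$, since otherwise the claim is trivial. Then $z^2\le2\ell$. Let $t=|z|\sqrt{1+\kappa^{-2}}$, so that $H_z(x)=\Phi(\kappa(x-t))$. We have $2\le|z|\le t\le2\sqrt\ell$ and $t^2\ge2z^2-4$.

Put $b=H_z(t-1/t)$. For large $n$, $1/2-3/\ell-b\ge1/(5t)$. Since $H_z$ is $1$-Lipschitz, \eqref{eq:cx} gives
\[
\PP(\phi^*\ge1/2-3/\ell)\le5t\,\EE(H_z(N)-b)_+\le5t\,\EE(N-t+1/t)_+\le\frac Ct\,e^{-t^2/2}.
\]
By Mills' ratio the right side is at most $C|z|\Phi(z)^2$. The bound follows from $|z|\le\sqrt{2\log(1/\Phi(z))}$. Consistency follows by summing over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Take $\mathcal E=\{\bg^*\}$, and assume without loss of generality that $\epsilon\le1$. Let $z=-\sqrt{2\log(2/\mu)}$, so that $\Phi(z)\le\mu/2\le\EE\phi^*$. Fix $x>0$ and put $b=H_z(-x)$. By \eqref{eq:cx},
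\[
\PP(\phi^*\le b/2)\le\frac2b\,\EE(b-H_z(N))_+\le2\Phi(-x).
\]
Since $\kappa\to1$, for large $n$ we have
\[
\log(1/b)\le(2+\epsilon/2)\log(1/\mu)+C_{x,\epsilon},
\]
where $C_{x,\epsilon}$ depends only on $x$ and $\epsilon$. Hence $b\ge e^{-\ell}$ for large $n$. Also $Kb\to\infty$, because $K\to\infty$ and $K\ge\mu^{-2-\epsilon}$.

By \eqref{eq:mult}, $\phi\ge b/4$ with probability at least $1-2\Phi(-x)-2\ell^{-3}$. The probability that all $K$ replicates miss $\bg^*$ is therefore
\[
\EE(1-\phi)^K\le2\Phi(-x)+2\ell^{-3}+e^{-Kb/4}.
\]
Let $n\to\infty$ and then $x\to\infty$.
\end{proof}

\end{document}
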